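# Finite Precision and the Utility of Efficient Query Auditing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online auditor answers each query exactly or denies it. Nabar, Marthi, Kenthapadi, Mishra and Motwani showed that an efficient auditor guarding $n$ unbounded real numbers answers $\Theta(n)$ random sum queries before its first denial. We study the same question for $b$-bit integers and find that the utility of efficient auditors is governed by $b^2$.

For uniformly distributed data with $b\ge 40\log n$, we give a polynomial-time simulatable auditor that prevents probabilistic compromise by any adaptive attacker. With high probability it answers all of the first $\min\{b^2/(16\log n),\,n/\log^5 n\}$ random queries.

We then prove a converse, assuming that learning with errors (LWE) is hard for subexponential moduli. For fixed $\varepsilon>0$ and $b^2n^\varepsilon\le m\le n$, any efficient auditor that rarely allows a value to be uniquely determined must usually deny a constant fraction of $m$ random queries. For $b=n^\beta$ with $0<\beta<1/2$, the two results locate the onset of denials at $b^{2+o(1)}$ queries.

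The obstacle is computational. For the same uniform data, unlimited computation restores $n/\log^5n$ answers, and so does allowing an error below $n$ in each answer.

## 1. INTRODUCTION

Suppose that a payroll office lets analysts ask for the total salary of any group of employees. The office will not falsify a total, but it may refuse to give one. It needs a procedure that refuses often enough to protect every salary, seldom enough to be useful, and runs in a reasonable time.

Let $x=(x_1,\dots,x_n)$ be the sensitive values. A *sum query* is a vector $q\in\{0,1\}^n$, and its answer is $q\cdot x$. In the *online auditing problem* queries arrive one at a time, and each must be answered truthfully or denied.

Nabar et al. [20] began the study of the *utility* of an auditor by counting how many uniformly random queries it answers. For unbounded real values, where privacy means that no value is uniquely determined, Gaussian elimination decides which queries are safe. They proved that the first denial comes after $\Theta(n)$ queries in expectation, and concluded that auditing is useful for large databases.

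Stored values, however, have a finite number $b$ of bits. An attacker can then combine answers modulo an integer, which Gaussian elimination over the reals does not account for. Detecting a breach becomes hard in the worst case [18]. This alone says little about utility, because an auditor may deny whenever it is unsure, and random queries might be easy to clear. We ask how many random queries an efficient auditor can answer while remaining safe against all attackers.

Our first result is an efficient auditor for uniform data with $b\ge40\log n$. It answers about $\min\{b^2,n\}$ random queries, up to logarithmic factors, without a denial. It meets the probabilistic definition of privacy in [17, 20] and needs no hardness assumption. It uses lattice reduction to certify that the queries cannot exploit the integrality of the data.

Our second result shows that $b^2$ cannot be improved by a polynomial factor in $n$ if LWE is hard for subexponential moduli. Among $m$ random queries, with $b^2n^\varepsilon\le m\le n$, a safe efficient auditor must usually deny more than $\varepsilon m/250$. This holds for every dataset, even if the auditor sees the data and all the queries in advance. The proof builds a list of queries that looks random and still determines $x_1$ after a small constant fraction of it has been denied.

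Under this assumption, efficient auditors therefore need nearly $\sqrt n$ bits per value to approach the utility found in [20]. With words of $40\log n$ bits, a constant fraction of the first $n^\varepsilon$ random queries is denied, although on uniform data almost linearly many are harmless.

Our third result concerns a suggestion in [20], that denials combined with bounded noise should outperform either method alone. We confirm this for efficient auditors on uniform $b$-bit data, using LWE for the comparison with denials alone.

Section 2 gives related work and definitions. Section 3 constructs the auditor, Section 4 proves the lower bounds, and Section 5 gives two ways around them. Section 6 lists open problems. Three lemmas are proved in the appendix.

## 2. BACKGROUND

### 2.1 Related Work

The linear-algebraic sum auditor is due to Chin and Ozsoyoglu [6]. Kleinberg, Papadimitriou and Raghavan [18] proved that auditing Boolean data is coNP-hard in the worst case. Kenthapadi, Mishra and Nissim [17] introduced simulatability and probabilistic compromise, and audited sums of continuous data by sampling from polytopes. Our sampling test follows their method.

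Dinur and Nissim [7] reconstruct a Boolean database from a nearly linear number of accurate answers. Our attack uses far fewer queries, in a range where truly random ones can be safe. Cryptography has also been used to prove the hardness of private data release [9] and to plant undetectable backdoors in learned models [13].

Sections 4.1 and 4.2 both draw on standard cryptographic tools. The first is the usual private information retrieval protocol built from Regev's encryption [23, 14], written as sum queries. Godinot et al. [11] use such retrieval to hide from a model provider which points are being checked. The second combines low-rank-plus-noise matrices, as in [22], with the Chinese remainder redundancy of [2, 12]. The new point there is that disclosure survives denials chosen by the auditor.

That the LLL algorithm loses only a factor exponential in a square root on lattices of small determinant is known; see Ducas and van Woerden [8] and the account in [1]. Lemma 3 adapts this argument to kernel lattices. Comparing lattice points with volumes by rounding appears in [16]. Lemma 5 uses the data as noise, as in [5], through a mixture decomposition like that of [4].

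### 2.2 Preliminaries

**Conventions:** Let $M=2^b$, so that $x\in\{0,\dots,M-1\}^n$. Logarithms are binary, floors of vectors are taken coordinatewise, and $u_j$ is the $j$th unit vector. A quantity is *negligible* if it is $n^{-\omega(1)}$. All results are for sufficiently large $n$. *Random queries* are independent and uniform in $\{0,1\}^n$.

**Classical Compromise:** The value $x_i$ is *determined* if it is the same in all $b$-bit datasets consistent with the answers given.

**Probabilistic Compromise:** Here the dataset $X$ is uniform. Fix a constant $\lambda\in(0,1)$. Let $\alpha$ be a power of two with $2\le\alpha\le\min\{n,M\}$, and cut $[0,M)$ into $\alpha$ equal half-open intervals.

The *transcript* is the list of queries, answers and denials so far. The attacker wins if, after some round, there are a record $i$ and an interval $I$ with
$$\alpha\Pr[X_i\in I\mid\text{transcript}]\notin[1-\lambda,\ 1/(1-\lambda)].$$
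An auditor is $(\lambda,\delta,\alpha,T)$-private if no attacker, however powerful, wins within $T$ rounds with probability more than $\delta$ [17]. We take $T=n$ and say *$\delta$-private* for short. A determined value is always a win for the attacker.

**Simulatable and Efficient Auditors:** An auditor is *simulatable* if its decision depends only on the transcript, the new query and its own coins. It is *efficient* if it runs in time polynomial in $n$ and $b$. Our lower bounds also cover polynomial-size circuits that see the dataset and the whole list of queries before deciding.

**The LWE Assumption:** Let $\chi_d$ be a centered Gaussian of variance $d$, rounded to the nearest integer. Choose $H\in\mathbb Z_Q^{N\times d}$ and $s\in\mathbb Z_Q^d$ uniformly, and let $e\sim\chi_d^N$. We assume the following.

> For every constant $\theta<1$, every modulus $Q\le2^{d^\theta}$ and every $N=\mathrm{poly}(d)$, circuits of size $\mathrm{poly}(d)$ distinguish $(H,\ Hs+e \bmod Q)$ from uniform with advantage $d^{-\omega(1)}$.

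This is decisional LWE with a subexponential modulus. It is supported by quantum reductions from worst-case lattice problems with approximation factor $Q\cdot\mathrm{poly}(d)$ [23, 21]. We need hardness only against classical circuits. Note that $\Pr[|\chi_d|>d]\le2e^{-d/2}$.

**Sampling Blackbox:** Given a rational polytope with nonempty interior, one can sample within total variation distance $\zeta$ of its uniform distribution, in time polynomial in its description and $1/\zeta$ [10]. We use $\zeta=n^{-20}$.

## 3. AUDITING FINITE-PRECISION DATA

Throughout this section $b\ge40\log n$. Put $L=2^{\lfloor b/2\rfloor}$ and $\kappa=\lambda/8$.

We compare the actual game, which we call the *exact game*, with a *rounded game*. In the rounded game the dataset $Y$ is uniform in the real cube $[0,M)^n$, and the answer to $q$ is $\lfloor q\cdot Y\rfloor$. Answers are integers in both games, so the same strategies can be played in either. We first audit the rounded game and then give a test that makes the two games almost identical.

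### 3.1 Auditing the Rounded Game

**Posterior distribution:** Suppose that a simulatable auditor has answered the rows of a matrix $A$ with the vector $a$. The posterior of $Y$ is then uniform on the polytope
$$K=\{y\in[0,M)^n:\lfloor Ay\rfloor=a\}.$$
Define its *deviation* by
$$\mathrm{dev}(K)=\max_{i,I}\left|\alpha\Pr_{y\in K}[y_i\in I]-1\right|.$$
The polytope $K$ also has nonempty interior when $a=Ax$ comes from the exact game, since it contains $x+[0,1/n)^n$.

**Sampling test:** On a new query $q$, draw $n^8$ points of $K$. For each point $y$, let $K'$ be the polytope that would result from the answer $\lfloor q\cdot y\rfloor$, and estimate $\mathrm{dev}(K')$ from $n^3$ points of $K'$. The query passes if every estimate is at most $3\kappa$.

The whole game uses at most $2n^{12}$ samples. At a cost of $O(n^{-8})$ in probability, we may treat them as exactly uniform. By Hoeffding's inequality and $\alpha\le n$, all estimates are then within $\kappa$ of the truth, except with negligible probability.

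LEMMA 1. *In the rounded game, suppose that a simulatable auditor answers only queries that pass the sampling test. For every attacker, the probability that the deviation ever exceeds $\lambda/2$ is $O(n^{-7})$.*

PROOF. Fix the transcript and the new query. Call a point of $K$ *bad* if its answer leads to deviation more than $4\kappa=\lambda/2$, and let $p$ be the fraction of bad points.

When the estimates are accurate, the query is answered only if none of the $n^8$ samples is bad. Given the transcript, $Y$ is a further independent uniform point of $K$. The probability that $Y$ is bad and no sample is bad is $p(1-p)^{n^8}\le n^{-8}$. Now sum over the $n$ rounds. □

### 3.2 Certifying that Integrality Is Harmless

Let $A$ be an $m\times n$ query matrix. A *certificate for record $i$* is an integer $n\times m$ matrix $Z$ such that $AZ$ is the identity, row $i$ of $Z$ is zero, and all entries are at most $L$ in absolute value. It shows how to change any one answer by 1 without changing $x_i$ or moving the other values very far.

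The next lemma allows $A$ to depend on earlier answers.

LEMMA 2. *Suppose that a simulatable auditor ensures that the matrix of answered queries always has a certificate for every record. Fix any attacker and any $i$. The law of $(X_i,\text{transcript})$ in the exact game and the law of $(\lfloor Y_i\rfloor,\text{transcript})$ in the rounded game are within total variation distance $2n^{-17}$.*

PROOF. Fix the coins of both players. For each matrix that can be answered, fix a certificate for $i$. Call $x$ *deep* if $n^2L\le x_j\le M-1-n^2L$ for all $j$. The probability that $X$ is not deep is at most $2n^3L/M\le2n^{-17}$.

For a deep $x$, let $A$ be the final answered matrix in the exact game on $x$, and let $Z$ be its certificate. For $w\in[0,1)^n$ define
$$\Psi(x,w)=x+w-Z\lfloor Aw\rfloor .$$
The entries of $Z\lfloor Aw\rfloor$ are at most $n^2L$ in absolute value, so $y=\Psi(x,w)$ lies in $[0,M)^n$. Moreover
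$$\lfloor Ay\rfloor=Ax\qquad\text{and}\qquad\lfloor y_i\rfloor=x_i.$$
By induction on the rounds, the rounded game on $y$ has the same transcript as the exact game on $x$.

The map $\Psi$ is injective. Indeed, $w$ is the fractional part of $y$. Playing the rounded game on $y$ recovers $A$, and hence $Z$ and $x$.

For each $x$, the map $w\mapsto\Psi(x,w)$ is a translation on each of finitely many pieces. The deep datasets therefore correspond to disjoint subsets of $[0,M)^n$ of volume one, with matching transcripts and matching $i$th values. So the two laws have a common part of mass $\Pr[X\text{ is deep}]$. Averaging over the coins finishes the proof. □

**Finding certificates:** The following lemma, proved in Appendix A, is the source of the bound $b^2$.

LEMMA 3. *There is a polynomial-time algorithm with the following property. If a 0-1 matrix with $m$ rows and at most $n$ columns has an integer right inverse with entries at most $n$ in absolute value, the algorithm finds one with entries at most $n^4\,2^{\sqrt{m\log n}}$ in absolute value.*

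### 3.3 The Simulatable Auditor

1: Let $A$ consist of the answered queries and the new query $q$.
2: **for** $i=1,\dots,n$ **do**
3: &emsp;Run the algorithm of Lemma 3 on $A$ with column $i$ deleted.
4: &emsp;**if** it finds no right inverse with entries in $[-L,L]$ **then** deny and **return**.
5: **end for**
6: **if** $q$ fails the sampling test **then** deny and **return**.
7: Answer $q\cdot x$.

**Algorithm 1:** Simulatable Auditor for Sums of $b$-Bit Values

THEOREM 1. *For uniform data with $b\ge40\log n$, Algorithm 1 is an efficient, simulatable, $(1/n)$-private auditor.*

PROOF. Efficiency and simulatability follow from the description. Fix an attacker, and modify it to stop as soon as the transcript is a win in the exact game. Write $P$ and $P'$ for probabilities in the exact and rounded games against this attacker.

Fix $i$ and $I$. Let $E$ be either the set of final transcripts on which $\alpha P[X_i\in I\mid\text{transcript}]$ exceeds $1+\lambda$, or the set on which it is below $1-\lambda$. In both cases
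$$\lambda P[E]\le\big|\alpha P[X_i\in I,\,E]-P[E]\big|.$$
The deviation is never more than $\alpha$, so Lemma 1 gives
$$\big|\alpha P'[Y_i\in I,\,E]-P'[E]\big|\le\frac\lambda2P'[E]+O(\alpha n^{-7}).$$
The endpoints of $I$ are integers. By Lemma 2, corresponding probabilities in the two displays therefore differ by at most $2n^{-17}$. Hence $P[E]=O(n^{-6})$.

Every winning transcript lies in one of these $2n\alpha\le2n^2$ sets. The attacker thus wins with probability $O(n^{-4})$. □

**Utility:** It remains to show that random queries pass both tests. The next two lemmas are proved in Appendices B and C. In both, $A$ is a matrix of $m\le n/\log^5n$ random queries.

LEMMA 4. *Except with negligible probability, for every $i$ the matrix $A$ has an integer right inverse whose $i$th row is zero and whose entries are at most $n$ in absolute value.*

LEMMA 5. *If all rows of $A$ are answered in the rounded game, the resulting deviation exceeds $2\kappa$ with negligible probability.*

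THEOREM 2. *For uniform data with $b\ge40\log n$, Algorithm 1 answers all of the first $m$ random queries with probability at least $1-1/n$, provided that*
$$m\le\min\left\{\frac{b^2}{16\log n},\ \frac n{\log^5n}\right\}.$$

PROOF. We have $n^42^{\sqrt{m\log n}}\le2^{b/10+b/4}\le L$. By Lemmas 3 and 4, line 4 denies none of the $m$ queries, except with negligible probability.

We analyze line 6 in the rounded game. Suppose that the first $t-1$ queries were answered. Given the transcript, each point sampled from $K$ in round $t$ has the same law as $Y$. By Lemma 5, the probability of reaching round $t$ without a denial and having a given sample lead to deviation more than $2\kappa$ is negligible.

Take a union bound over the samples and the rounds, and add the sampling errors. With probability $1-O(n^{-8})$, no estimate exceeds $3\kappa$ and nothing is denied. Lemma 2 transfers this to the exact game. □

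## 4. LIMITS OF EFFICIENT AUDITING

In this section $b\ge1$ is arbitrary, $\varepsilon>0$ is a constant, and
$$b^2n^\varepsilon\le m\le n.$$
Our attackers submit all $m$ queries at once. Put $D=2^{b+\lceil2\log n\rceil+1}$, so that $D\ge2n^2M$.

A vector $y\in\{0,\dots,2^\ell-1\}^n$ has $\ell$ *bit planes*, the 0-1 vectors formed by each binary digit of its entries. The answers to these $\ell$ queries give $y\cdot x$. If $y$ is uniform, its bit planes are random queries.

### 4.1 The First Denial

We begin with the retrieval protocol mentioned in Section 2.1.

THEOREM 3. *Assume LWE, and let $b^2n^\varepsilon\le m\le n$. There is an efficient attacker with the following property. If an efficient auditor holding $x$ answers all of $m$ random queries with probability $\pi$, then the attacker outputs $x_1$ with probability at least $\pi-1/n$.*

PROOF. Let $Q=DM=2^r$ and $d=\lceil rn^{\varepsilon/2}\rceil$. Then $(d+1)r\le m$. In particular $d\le n$, so $r\le d^{1-\varepsilon/2}$. Since also $n=\mathrm{poly}(d)$, the assumption applies.

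The attacker draws an LWE instance with $H\in\mathbb Z_Q^{n\times d}$ and sets $c=Hs+e+Du_1\bmod Q$. It submits the bit planes of $c$ and of the $d$ columns of $H$, padded with random queries. This list is indistinguishable from $m$ random queries, so it is fully answered with probability at least $\pi$ minus a negligible term. The answers give
$$c\cdot x-s\cdot(H^{\mathsf T}x)\equiv Dx_1+e\cdot x\pmod Q.$$
Except with negligible probability, $|e\cdot x|<n^2M\le D/2$, and rounding recovers $x_1$. □

### 4.2 A Constant Fraction of Denials

The attack above uses every one of its $(d+1)r$ answers, so an occasional denial disrupts it. Repeating queries would be noticed, as would any linear dependence among them over the rationals or modulo a prime. We need redundancy that an efficient auditor cannot see.

The plan is to encrypt $u_1$ many times under a modulus with many prime factors, and to submit each ciphertext one prime at a time. Each residue takes only $O(\log n)$ queries, so it has a fair chance of escaping all denials. We will show that any sufficiently large collection of residues determines $x_1$.

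**Parameters:** Let $\eta=\varepsilon/8$, and set
$$k=\lceil bn^{2\eta}\rceil,\qquad d=\lceil kn^\eta\rceil,\qquad\ell=\lceil6\log n\rceil,\qquad N=\left\lfloor\frac m{k\ell}\right\rfloor,\qquad\rho=n^{-\eta}.$$
Let $Q$ be the product of $k$ distinct primes in $(2n,n^2]$. For large $n$,
$$d\le4bn^{3\eta}\le n,\qquad N\ge bn^{5\eta},\qquad\log Q\le2k\log n\le d^{1-\eta/2}.\tag{1}$$
Also $n\le d^{1/\eta}$, so the LWE assumption applies to $d$, $Q$ and $N$.

1: Draw $h_1,\dots,h_N$ and $s_1,\dots,s_n$ uniformly from $\mathbb Z_Q^d$, and $e_1,\dots,e_N$ from $\chi_d^n$.
2: For $g\le N$, let $c_g=(h_g\cdot s_1,\dots,h_g\cdot s_n)+e_g+Du_1\bmod Q$.
3: **for** each $g\le N$ and each prime $p\mid Q$ **do**
4: &emsp;Draw $y_{g,p}\in\{0,\dots,2^\ell-1\}^n$ uniformly subject to $y_{g,p}\equiv c_g\pmod p$.
5: &emsp;Add its $\ell$ bit planes to the list, and call them the *packet* $(g,p)$.
6: **end for**
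7: Pad the list to length $m$ with random queries, and submit it in uniformly random order.

**Algorithm 2:** An Attack that Tolerates Denials

A packet *survives* if all its queries are answered. The next lemma holds for all sets of packets simultaneously, so it does not matter how the auditor selects them.

LEMMA 6. *Except with negligible probability, the list has the following property. For every dataset, the answers to any $\rho Nk/4$ or more packets determine $x_1$.*

PROOF. Let $B=DM$ and $W=\lceil d\log Q+N\log(2B)+N\rceil$. Consider a vector $v\in\mathbb Z_Q^d$ and integers $f_1,\dots,f_N$ with $0<|f_g|\le B$. Say that $(g,p)$ is a *zero* of $(v,f)$ if
$$h_g\cdot v+f_g\equiv0\pmod p.$$
We bound the number of zeros of every such pair $(v,f)$.

If $v\equiv0\pmod p$, a zero requires $p\mid f_g$. Each $f_g$ has at most $\log B$ prime factors, so there are at most $N\log B$ zeros of this kind.

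If $v\not\equiv0\pmod p$, then $(g,p)$ is a zero with probability $1/p\le1/(2Nk)$ over the choice of $h_g$. These events are independent by the Chinese remainder theorem. The probability that at least $W$ of them occur is at most $(Nk)^W(2Nk)^{-W}=2^{-W}$.

There are $Q^d(2B)^N$ pairs $(v,f)$. So with probability at least $1-2^{-N}$, each of them has fewer than $W+N\log B$ zeros. By (1) and $\log B=O(b\log n)$,
$$\frac{W+N\log B}{Nk}=O\!\left(\frac{d\log n}N+\frac{b\log n}k\right)=O(n^{-2\eta}\log n)<\frac\rho4.$$

Assume this event. Assume also that all entries of the $e_g$ are at most $d$ in absolute value, which fails with negligible probability. Let $x$ and $x'$ be datasets with $x_1\ne x_1'$, and put
$$\Delta=x-x',\qquad v=\sum_j\Delta_js_j,\qquad f_g=e_g\cdot\Delta+D\Delta_1.$$
Since $|e_g\cdot\Delta|<D/2$ and $1\le|\Delta_1|\le M-1$, we have $0<|f_g|\le B$ for every $g$.

If $x$ and $x'$ give the same answers on the packet $(g,p)$, then
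$$0=y_{g,p}\cdot\Delta\equiv c_g\cdot\Delta\equiv h_g\cdot v+f_g\pmod p,$$
so $(g,p)$ is a zero of $(v,f)$. Hence $x$ and $x'$ agree on fewer than $\rho Nk/4$ packets. □

THEOREM 4. *Assume LWE, and let $b^2n^\varepsilon\le m\le n$. Suppose that an efficient auditor holding $x$ denies at most $\varepsilon m/250$ of $m$ random queries with probability $\pi$. Then its answers to Algorithm 2 determine $x_1$ with probability at least $\pi-1/n$.*

*In particular, an efficient $\delta$-private auditor denies more than $\varepsilon m/250$ of the first $m$ random queries with probability at least $1-\delta-1/n$.*

PROOF. Let $\gamma=\varepsilon/250$, and let $G$ be the event that at least $\rho Nk/4$ packets survive. Given $c_1,\dots,c_N$, a polynomial-size circuit can carry out lines 3–7, run the auditor and decide whether $G$ occurs. We change the experiment in two steps.

First, replace the matrix with rows $c_g$ by a uniform matrix over $\mathbb Z_Q$. Apart from the fixed shift by $D$ in column 1, its columns are LWE vectors with independent secrets $s_j$ and the common public matrix with rows $h_g$. Replace the columns one at a time. Each replacement is indistinguishable by LWE, since the other columns can be generated from the public matrix. Thus $\Pr[G]$ changes negligibly.

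Second, replace each $y_{g,p}$ by an independent uniform vector. After the first step, the residues of the entries of the $c_g$ modulo the different primes are independent and uniform. Each entry of $y_{g,p}$ is therefore within total variation distance $p/2^\ell\le n^{-4}$ of uniform. There are at most $n^2$ entries, so $\Pr[G]$ changes by at most $n^{-2}$.

The auditor now sees $m$ random queries, and its view is independent of the positions assigned to the packets. With probability $\pi$ it denies at most $\gamma m$ positions. Condition on such a set of denials.

Reveal the positions of the first $\lfloor Nk/2\rfloor$ packets, one query at a time. At least $m/2$ positions are always free, so each query lands on a denied position with conditional probability at most $2\gamma$. Each packet therefore survives with conditional probability at least
$$(1-2\gamma)^\ell\ge2^{-4\gamma\ell}\ge n^{-28\gamma}\ge\rho.$$
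The number of survivors dominates a binomial variable with parameters $\lfloor Nk/2\rfloor$ and $\rho$. Since $\rho Nk\ge n^\eta$, the Chernoff bound shows that $G$ fails with negligible conditional probability.

In the original experiment, then, $\Pr[G]\ge\pi-n^{-2}-n^{-\omega(1)}$. Lemma 6 gives the first claim. The error bounds are uniform in $x$, because $x$ can be wired into the distinguishing circuit. Averaging over $x$ gives the second claim. □

Theorems 1, 2 and 4 combine as follows.

COROLLARY 1. *Let the data be uniform, with $b=\lfloor n^\beta\rfloor$ for a constant $0<\beta<1/2$. Fix $0<\varepsilon<1-2\beta$.*

- *Some efficient $(1/n)$-private auditor answers all of the first $\lfloor n^{2\beta-\varepsilon}\rfloor$ random queries with probability at least $1-1/n$.*
- *Assuming LWE, every efficient $(1/n)$-private auditor denies more than an $\varepsilon/250$ fraction of the first $\lceil n^{2\beta+\varepsilon}\rceil$ random queries with probability at least $1-2/n$.*

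## 5. RESTORING UTILITY

Theorem 4 applies to auditors that are both efficient and exact. Relaxing either requirement removes the barrier.

THEOREM 5. *Let the data be uniform, with $b\ge40\log n$. In each of the following settings, some $(1/n)$-private auditor answers all of the first $\lfloor n/\log^5n\rfloor$ random queries with probability at least $1-1/n$.*

*(a) Answers are exact, and the running time is unrestricted.*

*(b) The auditor is efficient, and every answer has error less than $n$.*

PROOF. For (a), replace line 3 of Algorithm 1 by exhaustive search. The proof of Theorem 1 is unchanged. The proof of Theorem 2 no longer needs Lemma 3, which was the only reason to require $m\le b^2/(16\log n)$.

For (b), the auditor draws a secret uniform $w\in[0,1)^n$ once and plays the rounded game on $Y=X+w$, using only the sampling test. Its answer is $q\cdot X+\lfloor q\cdot w\rfloor$, so the error is less than $n$. The values $X_i$ and $Y_i$ lie in the same interval, so Lemma 1 gives privacy. Utility follows from Lemma 5 as in Theorem 2.

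It suffices to draw $3n$ bits of each $w_j$. By a union bound over all $2^n$ queries, these bits determine every $\lfloor q\cdot w\rfloor$ except with probability at most $2^{-n}$. □

If P = NP, the search in (a) takes polynomial time. Some hardness assumption is therefore necessary in Theorem 4.

Part (b) gives the comparison anticipated in [20]. With denials alone, an efficient auditor is subject to Theorem 4. With bounded noise alone, it must answer the query $u_1$. If the error is at most $M/8$, the answer excludes the upper half of the range whenever $x_1<M/4$, so privacy requires a larger error. With both, error below $n\le M^{1/40}$ is enough for almost linearly many queries.

## 6. CONCLUSIONS

For uniform data of $b=n^\beta$ bits with $0<\beta<1/2$, an efficient auditor can answer $b^{2-o(1)}$ random sum queries exactly. Under LWE, it must deny a constant fraction once the number of queries is larger by a polynomial factor. In this range, utility is set by the precision of the data and the power of lattice reduction.

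Several questions remain. The factor $n^\varepsilon$ in Theorem 4 leaves a gap when $b=n^{o(1)}$. We do not know whether the denied fraction must tend to one. Theorem 4 shows that $x_1$ is determined, which is what the definitions of compromise forbid, but unlike Theorem 3 it gives no efficient way to compute $x_1$. Finally, Algorithm 1 assumes uniform data and has a large polynomial running time. A practical version for other priors would be valuable.

## APPENDIX

## A. PROOF OF LEMMA 3

PROOF. Let $A$ be the matrix and $Z$ the promised right inverse. Using the Hermite normal form [15], compute an integer solution of $Az=u_t$ for each $t\le m$, and a basis of the lattice $\mathcal L$ of integer solutions of $Az=0$. If $\mathcal L=\{0\}$, the right inverse is unique and we are done. Otherwise let $r$ be the rank of $\mathcal L$.

We use two facts about $\mathcal L$. By the standard bound for kernel lattices and Hadamard's inequality,
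$$\det\mathcal L\le\sqrt{\det AA^{\mathsf T}}\le n^{m/2}.$$
Also, $\mathcal L$ is generated by the vectors $u_j-ZAu_j$, which have length at most $n^3$.

Put the basis in echelon form, ordered so that each vector has a nonzero coordinate at which all earlier vectors vanish. All Gram–Schmidt lengths are then at least 1. Run the LLL algorithm [19] from this basis.

The minimum Gram–Schmidt length never decreases. Size reduction leaves the lengths unchanged. A swap replaces consecutive lengths $(\sigma,\tau)$ by $(\sigma',\sigma\tau/\sigma')$ with $\tau\le\sigma'<\sigma$, so both new lengths are at least $\tau$.

Let $\ell_1,\dots,\ell_r$ be the logarithms of the final Gram–Schmidt lengths. Then
$$\ell_j\ge0,\qquad\ell_{j+1}\ge\ell_j-\tfrac12,\qquad\sum_j\ell_j\le\tfrac m2\log n,\qquad\ell_r\le3\log n.$$
The second inequality is the LLL guarantee. The last holds because one of the generators above has a nonzero integer coefficient on the last basis vector.

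Suppose that $\ell_j=3\log n+h$ with $h>0$. The second and fourth inequalities force $r-j\ge2h$. The terms $\ell_j,\dots,\ell_{j+\lfloor h\rfloor}$ therefore exist, and each is at least $h/2$. Their sum is at least $h^2/2$, so $h\le\sqrt{m\log n}$. Hence every Gram–Schmidt length is at most $n^32^{\sqrt{m\log n}}$.

Finally, reduce each solution of $Az=u_t$ modulo $\mathcal L$ by the nearest-plane method [3], so that its Gram–Schmidt coefficients are at most $1/2$ in absolute value. Its component in $\ker A$ then has length at most $\frac12n^{3.5}2^{\sqrt{m\log n}}$. Its component orthogonal to $\ker A$ equals that of column $t$ of $Z$, and so has length at most $n^{1.5}$. The reduced solutions are the columns of the required inverse. □

## B. PROOF OF LEMMA 4

PROOF. Fix a record $i$ and a row $t$. Choose $h=\lceil\log^2n\rceil$ disjoint blocks of $\lceil2m\log n\rceil$ columns, all avoiding $i$. They fit because $m\le n/\log^5n$.

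Each block has at least $n^{2m}$ subsets. Their column sums in the rows other than $t$ take at most $(n+1)^{m-1}$ values, so two subsets have the same sum. For each block $l$, this gives a nonzero vector $z_l\in\{-1,0,1\}^n$, supported on that block and orthogonal to every row other than $t$. Choose these vectors without looking at row $t$.

Let $c_l$ be the inner product of row $t$ with $z_l$. Given the other rows, the $c_l$ are independent, and $\sum_l|c_l|\le n-1$. Flipping one entry of row $t$ in the support of $z_l$ changes $c_l$ by one. So any given prime divides $c_l$ with probability at most $1/2$.

If the $c_l$ do not have greatest common divisor 1, some prime $p\le n$ divides them all. This has probability at most $n2^{-h}$, which is negligible.

Otherwise $\sum_l\beta_lc_l=1$ for some integers $\beta_l$. Relabel so that $c_1\ne0$. Reduce $\beta_2,\dots,\beta_h$ modulo $|c_1|$, adjusting $\beta_1$ to preserve the sum. Then $|\beta_l|<n$ for $l\ge2$, and
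$$|\beta_1|\le1+\sum_{l\ge2}|c_l|\le n.$$
The vector $z=\sum_l\beta_lz_l$ satisfies $Az=u_t$, has $i$th entry zero, and has all entries at most $n$ in absolute value. A union bound over $i$ and $t$ completes the proof. □

## C. PROOF OF LEMMA 5

PROOF. Rescale so that $Y$ is uniform in $[0,1)^n$. We show that even the unrounded answers $AY$ say little about a fixed record $i$.

Let $\sigma=1/\log n$, and let $\Gamma$ be the Gaussian of mean $1/2$ and variance $\sigma^2$. Conditioning $\Gamma$ on $[0,1)$ changes it negligibly and gives a density bounded by $1/\sigma$. The uniform law is therefore a mixture in which this conditioned Gaussian has weight $\sigma$.

Generate each $Y_j$ with $j\ne i$ from this mixture, and let $S$ be the set of indices that use the Gaussian component. At negligible cost in total variation distance, draw those coordinates from $\Gamma$ itself. Except with negligible probability, $|S|\ge\sigma n/2$.

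We use the matrix Chernoff bound [24]. It concerns independent positive semidefinite $m\times m$ matrices of norm at most $R$ whose expectations sum to a matrix with least eigenvalue at least $\mu$. Their sum has least eigenvalue below $\mu/2$ with probability at most $me^{-\mu/(8R)}$.

The columns $a_j$ of $A$ satisfy $\|a_j\|^2\le m$, and $\mathbb E[a_ja_j^{\mathsf T}]$ has least eigenvalue at least $1/4$. When $|S|\ge\sigma n/2$ we have $|S|/m\ge\frac12\log^4n$. So, except with negligible probability,
$$\Sigma=\sigma^2\sum_{j\in S}a_ja_j^{\mathsf T}$$
has least eigenvalue at least $\sigma^2|S|/8$. In that case
$$a_i^{\mathsf T}\Sigma^{-1}a_i\le\frac{16m}{\sigma^3n}\le\frac{16}{\log^2n}.$$

Condition on such $A$ and $S$, and on the $Y_j$ with $j\notin S\cup\{i\}$. Up to a known shift, $AY$ is $Y_ia_i$ plus a Gaussian with covariance $\Sigma$. For any two values $y,y'\in[0,1)$ of $Y_i$, the natural logarithm of the likelihood ratio is Gaussian, with variance at most $16/\log^2n$ and mean equal to half its variance. It exceeds $\ln(1+\kappa)$ with negligible probability.

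Consequently, for every event $E$ defined by $(A,AY)$,
$$\Pr[E\mid Y_i=y]\le(1+\kappa)\Pr[E\mid Y_i=y']+\nu,$$
where $\nu$ is negligible and does not depend on $E$, $y$ or $y'$. Average one of the two values over an interval $I$ and the other over $[0,1)$. This gives
$$\Pr[E\mid Y_i\in I]\le(1+\kappa)\Pr[E]+\nu,\qquad\Pr[E]\le(1+\kappa)\Pr[E\mid Y_i\in I]+\nu.$$

Let $\phi$ be $\alpha$ times the posterior probability that $Y_i\in I$, given $A$ and the rounded answers. For an event $E$ defined by these, $\Pr[E\mid Y_i\in I]=\mathbb E[\phi\,\mathbf 1_E]$. Apply the first inequality to $E=\{\phi>1+2\kappa\}$ and the second to $E=\{\phi<1-2\kappa\}$. In each case $\kappa\Pr[E]\le\nu$. A union bound over the $n\alpha$ pairs $(i,I)$ proves the lemma. □
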